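# Sharp Coverage Limits for Inventory Control under Censored Demand: A Unit-Lifetime Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much coverage a censored sales log needs for learning a near-optimal multi-period inventory policy. Han, Fan, Zhang and Zhou (2026) measure coverage by a harmonic-mean effective sample size and plan with upper-biased demand CDFs. We show how far their guarantee can be improved. For every distribution of logging propensities, every horizon and every sample size, we prove a minimax lower bound. A single polynomial-time algorithm matches it up to two logarithmic factors. When inverse propensities have a bounded moment of order $\gamma\in(0,1)$ and the horizon is long, the optimal error per period from $N$ trajectories is $N^{-\gamma/(1+\gamma)}$ up to logarithms, against the previous guarantee $N^{-\gamma/2}$. No algorithm that plans with valid upper confidence CDFs attains this rate. The improvement relies on logged stock staying on the shelf until it is sold: if the logging policy may discard stock, $N^{-\gamma/2}$ cannot be beaten.

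## 1. Introduction

A sales log reveals demand only up to the stock that was available. Call a pair $(t,j)$ of a period and a stock level a *coordinate*. A logged trajectory covers $(t,j)$ if it stocks more than $j$ units in period $t$, and the probability of this event is the *propensity* of the coordinate. Propensities fall as $j$ grows and vary with $t$, so coverage is usually uneven.

For a $T$-period lost-sales system with demands at most $M$, Han et al. (2026) summarize coverage by an effective sample size $\mathcal N^\star$. This is a harmonic mean of the observation counts, weighted by the optimal policy. Their algorithm DP-UCB is an *upper-biased sample-average approximation* (SAA): it solves the dynamic program (DP) under upper confidence bounds on the demand CDFs. Its sub-optimality gap has leading term $\tilde O(MT/\sqrt{\mathcal N^\star})$. Their matching lower bound uses logs that cover all coordinates equally.

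Under uneven coverage, a harmonic mean is dominated by its smallest counts. Call $(t,j)$ an *ordering coordinate* if $j$ is below the optimal base-stock level of period $t$. If $\eta MT$ ordering coordinates are never observed, the guarantee above is no better than $\sqrt\eta\,MT$, however large the dataset. In $T$ separate newsvendor problems the same missing data would cost at most $\eta MT$. With carry-over the right order is unclear, because an order placed in a well-observed period can leave stock in a poorly observed one. Two questions follow.

> *Question 1: For a given distribution of propensities, what is the smallest achievable sub-optimality gap?*
>
> *Question 2: Does upper-biased SAA achieve it?*

We answer the first question up to logarithmic factors, and the second in the negative.

### 1.1 Contributions

Costs are normalized to lie in $[0,1]$, and the log has $N$ trajectories.

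**The minimax rate for every coverage profile.** Suppose that for each $u$, at most $\nu(u)$ ordering coordinates have propensity at most $u$. Theorem 5.2 shows that the minimax gap is, up to logarithmic factors,

$$
\Phi_N(\nu):=\sup_{0<u\le1}\ \min\left\{\nu(u),\ \sqrt{\frac{MT\,\nu(u)}{Nu}},\ \nu(u)\sqrt{\frac{T}{Nu}}\right\}. \tag{1.1}
$$

No relation among $M$, $T$ and $N$ is required. In the example above, with all other coordinates fully covered, the rate is $MT(\eta+N^{-1/2})$. So unobserved coordinates cost no more than in the newsvendor problem. Thinly observed coordinates can cost much more, and this produces the exponent $\gamma/(1+\gamma)$ in Table 1.

**A matching algorithm based on unit lifetimes.** A trajectory that covers $(t,j)$ reveals the whole remaining life of the unit at that position. Our algorithm uses these lifetimes in place of one-period CDFs and makes each ordering decision by a linear program. It needs no knowledge of the propensities or of $\nu$. By Theorem 4.3, its gap is $\tilde O(\varepsilon MT)$ whenever $\varepsilon\ge1/(MTN)$ and the observation counts $N_{t,j}$ satisfy

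$$
\frac1{MT}\sum_{\text{ordering }(t,j)}\min\left\{1,\frac1{\varepsilon N_{t,j}}\right\}\le\varepsilon .
$$

Compared with the condition $\mathcal N^\star\ge\varepsilon^{-2}$, each term is truncated at one, and coordinates reached only through leftover stock do not appear.

**Limits of upper-biased SAA.** Theorem 5.4 shows that planning with upper confidence CDFs loses a power of $N$, however the confidence bounds are built. Proposition 5.5 shows that the exponent of Han et al. cannot be improved for logs that are allowed to discard stock.

| Method and data | Exponent | At $\gamma=1/2$ |
|---|---|---|
| DP-UCB, leading term of the guarantee of Han et al. | $\gamma/2$ | $1/4$ |
| Any algorithm, logs with disposal (Proposition 5.5) | at most $\gamma/2$ | $1/4$ |
| Any upper-biased SAA (Theorem 5.4) | at most $\gamma/(1+2\gamma-\gamma^2)$ | $2/7$ |
| **Minimax (Corollary 5.3)** | $\gamma/(1+\gamma)$ | $1/3$ |
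| Separate newsvendor problems (Theorem 4.3 with $T=1$) | at least $\min\{\gamma,1/2\}$ | $1/2$ |

*Table 1. Exponent $\alpha$ in the gap $MTN^{-\alpha}$ for long horizons, when inverse propensities have a bounded moment of order $\gamma\in(0,1)$.*

### 1.2 Other Related Works

**Data-driven inventory control.** Xie, Ma and Xin (2024) obtain the rate $MT/\sqrt N$ without censoring. Qin, Simchi-Levi and Zhu (2026) give matching bounds for censored data when a common fraction of the logs reaches a sufficient level in every period. Our lower bounds use clearing periods and Assouad's argument, as theirs and those of Han et al. do. The added ingredient is a stretch of idle periods that amplifies the uncertainty of a few thinly covered coordinates. Chen, Jin and Qin (2026) study partial identification under hidden selection, and observe that stock-flow constraints can narrow period-wise identified sets. Hssaine and Sinclair (2024) treat the censored newsvendor problem.

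Following individual units is a classical idea (Axsäter 1990, Muharremoglu and Tsitsiklis 2008), as is charging lifetime holding costs to an order (Levi et al. 2007). The representation in Section 3 is an inventory analogue of the early-exercise premium formula (Carr, Jarrow and Myneni 1992). Lemma 3.2 is a form of the domination principle of potential theory.

**Offline learning under weak overlap.** For tabular reinforcement learning (RL), Yin and Wang (2021) bound the gap by a variance-weighted sum of inverse square roots of counts. Smoothed and clipped coverage coefficients appear in Gabbianelli, Neu and Papini (2023) and Amortila et al. (2024). Mehrabi and Wager (2024) derive slow rates for policy evaluation under heavy-tailed density ratios. These works do not address the joint dependence on coverage and horizon in inventory control.

## 2. Preliminaries

**Notations.** Coordinates range over $t\in\{1,\dots,T\}$ and $j\in\{0,\dots,M-1\}$. A sum without an index set runs over all coordinates. We write $z^\pm=\max\{\pm z,0\}$ and $1/0=\infty$. The letter $c_0$ denotes an absolute constant, and $\tilde O,\tilde\Theta$ hide logarithms of $M,T,N$.

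**Multi-period inventory control.** We use the model of Han et al. Demands $d_t\in\{0,\dots,M\}$ are independent, with CDFs $F_t$. Given inventory $x_t$, a policy chooses an integer level $y_t\in[x_t,M]$ and pays $h_t(y_t-d_t)^++b_t(d_t-y_t)^+$. Then $x_{t+1}=(y_t-d_t)^+$. The costs $h_t,b_t\in[0,1]$ are known, and $x_1=0$.

Let $C^\pi$ be the expected total cost of $\pi$, and let $J(\pi)=\sum_tb_t\mathbb E d_t-C^\pi$ be its saving over never ordering. The gap is $\Delta(\pi)=J(\pi^\star)-J(\pi)\le MT$. For base-stock policies, the empty initial state gives the largest gap (Han et al., Proposition 3.2).

**Optimal policy and dynamic programming.** Put $c_t(j)=h_tF_t(j)-b_t(1-F_t(j))$. The marginal cost of raising the level from $j$ to $j+1$ satisfies

$$
D_t(j)=c_t(j)+\mathbb E\big[D_{t+1}^+(j-d_t)\mathbf 1\{d_t\le j\}\big],\qquad D_{T+1}=0. \tag{2.1}
$$

It is nondecreasing in $j$, and the base-stock policy $y_t=\max\{x_t,s_t^\star\}$ with $s^\star_t=\#\{j:D_t(j)<0\}$ is optimal (Han et al., Section 2 and Proposition 3.3).

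**Data-driven policy learning.** The learner sees the levels $y_t^k$ and sales $\bar d_t^k=\min\{y_t^k,d_t^k\}$ of $N$ successive trajectories with independent demands. Each level may depend on earlier observations and on independent randomization. Since the logs come from the inventory system,

$$
y^k_{t+1}\ge y_t^k-\bar d_t^k. \tag{2.2}
$$

Let $N_{t,j}=\#\{k:y_t^k>j\}$ and $w^\star_t(j)=\mathbb P(y^\star_t>j)$. The effective sample size of Han et al. is defined by $1/\mathcal N^\star=(MT)^{-1}\sum w_t^\star(j)/\max\{N_{t,j},1\}$.

For minimax statements, the trajectories are i.i.d. under a behavior policy with propensities $w_t^b(j)=\mathbb P(y_t^b>j)$. A *problem* consists of costs, demand laws and a behavior policy. The minimax gap of a class $\mathcal P$ is $\mathcal R_N(\mathcal P)=\inf_{\hat\pi}\sup_{\mathcal P}\mathbb E\Delta(\hat\pi)$.

A *coverage profile* is a nondecreasing function $\nu:[0,1]\to\{0,\dots,MT\}$ with $\nu(1)=MT$. The class $\mathcal P(\nu)$ contains the problems with

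$$
\#\{(t,j):j<s^\star_t,\ w^b_t(j)\le u\}\le\nu(u)\quad\text{for all }u.
$$

For $\gamma\in(0,1]$, the class $\mathcal P_\gamma$ contains the problems with

$$
\mathcal C_\gamma:=\frac1{MT}\sum_{w^\star_t(j)>0}\frac{w_t^\star(j)}{w_t^b(j)^\gamma}\le2 .
$$

Up to the convention for $0/0$, $\mathcal C_1$ is the coverage ratio $\mathcal C^\star$ of Han et al.

## 3. Cost Decomposition over Unit Lifetimes

Issue stock first in, first out, and say that a unit has position $j$ if $j$ units are ahead of it. A unit at coordinate $(t,j)$ moves according to

$$
X_t=j,\qquad X_{r+1}=X_r-d_r,
$$

whatever is ordered later. It is sold in the period $r$ with $X_r\ge0>X_{r+1}$. We write $\mathbb P_{t,j}$ and $\mathbb E_{t,j}$ for probability and expectation along this path.

A *price array* $\lambda$ assigns a number in $[0,1]$ to each coordinate and zero to negative positions. It is *monotone* if each $\lambda_t$ is nonincreasing on $\{0,\dots,M-1\}$. Charge a unit $\lambda_r(i)$ for occupying $(r,i)$. Its expected net cost through period $\tau$ is

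$$
U_t^{\lambda,\tau}(j)=\mathbb E_{t,j}\sum_{r=t}^{\tau}\Big[\lambda_r(X_r)+h_r\mathbf 1\{X_{r+1}\ge0\}-b_r\mathbf 1\{X_r\ge0>X_{r+1}\}\Big]. \tag{3.1}
$$

This vanishes for $j<0$ and for $t=\tau+1$. Write $U^\lambda=U^{\lambda,T}$, so that $|U^\lambda|\le2T$. Conditioning on $d_t$ gives

$$
U^{\lambda,\tau}_t(j)=\lambda_t(j)+c_t(j)+\mathbb E\,U^{\lambda,\tau}_{t+1}(j-d_t). \tag{3.2}
$$

Define $\lambda^\star=D^-$. By (2.1), this array is monotone and $\lambda_t^\star(j)\le\mathbb P(d_t>j)$. Its support is the set of ordering coordinates.

**Theorem 3.1.** *For a policy $\pi$, let $w_t(j)=\mathbb P(y_t>j)$ and $o_t(j)=\mathbb P(x_t\le j<y_t)$. For every price array $\lambda$,*

$$
J(\pi)=\sum w_t(j)\lambda_t(j)-\sum o_t(j)U^\lambda_t(j). \tag{3.3}
$$

*Moreover, $U^{\lambda^\star}=D^+$ and $J(\pi^\star)=\sum\lambda^\star_t(j)$.*

*Proof.* On every sample path, $\sum_{0\le j<y_t}U^\lambda_{t+1}(j-d_t)=\sum_{0\le i<x_{t+1}}U^\lambda_{t+1}(i)$. Since $d_t$ is independent of $y_t$, (3.2) gives

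$$
\mathbb E\sum_{j<y_t}U_t^\lambda(j)=\sum_jw_t(j)\big(\lambda_t(j)+c_t(j)\big)+\mathbb E\sum_{i<x_{t+1}}U^\lambda_{t+1}(i).
$$

Sum over $t$, and use $x_1=0$ and $J(\pi)=-\sum w_t(j)c_t(j)$, to obtain (3.3). Backward induction in (2.1) and (3.2) gives $U^{\lambda^\star}=D^-+D=D^+$. The policy $\pi^\star$ has $w_t(j)=1$ wherever $\lambda_t^\star(j)>0$, and it orders only where $D^+=0$. This gives the last claim. ∎

We will use finite windows. Let $D^\tau$ solve (2.1) for the problem that ends in period $\tau$, and let $\lambda^\tau=(D^\tau)^-$. Backward induction gives

$$
D^\tau\le D,\qquad U^{\lambda^\tau,\tau}=(D^\tau)^+\quad\text{in periods }t\le\tau. \tag{3.4}
$$

By the Markov property, truncating at $\tau$ changes the net cost by at most

$$
|U^\lambda_t(j)-U_t^{\lambda,\tau}(j)|\le\beta_{t,j}(\tau):=2T\,\mathbb P_{t,j}(X_{\tau+1}\ge0)\,\mathbf 1\{\tau<T\}. \tag{3.5}
$$

The next lemma shows that an error allowed at every later coordinate is paid only once.

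**Lemma 3.2.** *Fix $(t,j)$, $\tau\ge t$ and $\omega\ge0$. Let $\mu,\lambda$ be price arrays with $\mu_t(j)=0$. Suppose that $U^\mu_r(i)\le U_r^{\lambda,\tau}(i)+\omega$ whenever $t<r\le\tau$ and $\mu_r(i)>0$. Then*

$$
U_t^\mu(j)\le U_t^{\lambda,\tau}(j)+\omega+\beta_{t,j}(\tau).
$$

*Proof.* Let $\sigma$ be the first $r\in(t,\tau]$ with $\mu_r(X_r)>0$, or $\tau+1$ if there is none. By the Markov property at $\sigma$,

$$
U_t^\mu(j)-U_t^{\lambda,\tau}(j)=\mathbb E_{t,j}\Big[-\sum_{t\le r<\sigma}\lambda_r(X_r)+U^\mu_\sigma(X_\sigma)-U_\sigma^{\lambda,\tau}(X_\sigma)\Big].
$$

The final difference is at most $\omega$ if $\sigma\le\tau$. Otherwise it is at most $2T\,\mathbf 1\{X_{\tau+1}\ge0,\ \tau<T\}$. ∎

## 4. Offline Policy Learning via Lifetime Linear Programs

Fix $\delta\in(0,1/2]$, and put $\ell=\log(32M^2T^2N/\delta)$ and $\varepsilon_0=1/(16MTN)$. Proofs for this section are in Appendix A.

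### 4.1 Lifetime Estimates: Construction and Statistical Properties

Suppose $y_t^k>j$, and run the path $X$ from $(t,j)$ with the demands of trajectory $k$. By (2.2) and induction, $y_r^k>X_r$ as long as $X_r\ge0$. Thus the sales $\bar d_r^k$ show whether $d_r^k>X_r$, and they equal $d_r^k$ when $d_r^k\le X_r$. The log therefore determines the path up to the sale of the unit, and hence the sum in (3.1).

Let $\hat{\mathbb P}_{t,j}$ and $\hat U_t^{\lambda,\tau}(j)$ be the corresponding averages over the $N_{t,j}$ trajectories with $y_t^k>j$. Note that $\hat U$ is affine in $\lambda$.

**Lemma 4.1.** *There is an event $\mathcal E$ of probability at least $1-\delta$ on which the following holds. For all $(t,j)$ with $N_{t,j}\ge1$, all $\tau\ge t$, all $\alpha\in(0,1/2]$ and all monotone $\lambda$,*

$$
|\hat{\mathbb P}_{t,j}(X_{\tau+1}\ge0)-\mathbb P_{t,j}(X_{\tau+1}\ge0)|\le\alpha+\frac{\ell}{\alpha N_{t,j}}, \tag{4.1}
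$$

$$
|\hat U_t^{\lambda,\tau}(j)-U_t^{\lambda,\tau}(j)|\le\alpha\big(U_t^{\lambda,\tau}(j)+2\big)+\frac{3(\tau-t+1)\ell}{\alpha N_{t,j}}. \tag{4.2}
$$

To use (4.2), we need short windows within which a unit is very likely to be sold. For each power of two $a\le M$, including $a=1$, call period $t$ *$a$-covered* if $N_{t,a-1}\ge96\ell$. Divide the horizon into consecutive *$a$-epochs* as follows. From the start of an epoch, find the first $a$-covered period $t_0$. End the epoch at the first $t_1\ge t_0$ with

$$
\hat{\mathbb P}_{t_0,a-1}(X_{t_1+1}\ge0)\le1/2 .
$$

If $t_0$ or $t_1$ does not exist, end it at $T$.

Let $g=2\lceil4\ell\rceil$. Let $\tau^{(a)}_t$ be the end of the $g$-th epoch after the one containing $t$, or $T$ if there is no such epoch. The window of $(t,j)$ has endpoint and length

$$
\tau_t(j)=\min\{\tau_t^{(a)}:2a>j+1\},\qquad L_t(j)=\tau_t(j)-t+1 .
$$

The length $L_t(j)$ is nondecreasing in $j$. Windows can be long, but few units are ordered where they are.

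**Lemma 4.2.** *Let $S=\{(t,j):N_{t,j}\ge96\ell\}$. On $\mathcal E$, every coordinate has $\beta_{t,j}(\tau_t(j))\le\varepsilon_0$, and every policy satisfies*

$$
\sum_So_t(j)L_t(j)\le180\,\ell MT,\qquad\sum_S\mathbb P(d_t>j)L_t(j)\le180\,\ell MT .
$$

### 4.2 Sample Complexity under Uneven Coverage

For a trial accuracy $\varepsilon$, define two tolerances:

$$
\theta_t(j)=\varepsilon L_t(j),\qquad\kappa_t(j)=\min\left\{\frac{3\ell}{\varepsilon N_{t,j}},\ 5\sqrt{\frac{T\ell}{N_{t,j}}}\right\}.
$$

Call a coordinate *eligible* if both are at most $1/2$.

**Algorithm 1 (Lifetime-LP).** For every $\varepsilon=2^{-i}\in[\varepsilon_0,1/16]$, carry out Steps 1 and 2.

**Step 1 (Choose base-stock levels).** For an eligible $(t,j)$, write $\tau=\tau_t(j)$ and $\theta=\theta_t(j)$. Say that $(t,j)$ *passes* if some monotone $\lambda$ with $\lambda_t\equiv0$ satisfies

$$
\begin{aligned}
\hat U_t^{\lambda,\tau}(j)&\le2\theta-3\kappa_t(j),\\
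\hat U_r^{\lambda,\tau}(i)&\ge-2\theta-\kappa_r(i)\quad\text{whenever }t<r\le\tau\text{ and }\kappa_r(i)\le1/2.
\end{aligned} \tag{4.3}
$$

Ineligible coordinates do not pass. Let $s_t$ be the smallest $j$ that does not pass, or $M$ if all pass. Let $\pi_\varepsilon$ be the base-stock policy with these levels.

**Step 2 (Certify the policy).** Let $V_\varepsilon$ be the maximum of $\sum\lambda_t(j)$ over monotone $\lambda$ that vanish for $j\ge s_t$ and satisfy

$$
\hat U_t^{\lambda,\tau_t(j)}(j)\le23\,\theta_t(j)-\kappa_t(j)\quad\text{for all }t\text{ and }j<s_t. \tag{4.4}
$$

Set $V_\varepsilon=-\infty$ if this is infeasible.

**Return** the policy $\pi_\varepsilon$ with the largest score $V_\varepsilon-10^4\ell\varepsilon MT$.

Step 1 looks for prices at which no later well-covered order is clearly profitable, while the present order still nearly breaks even. The test is cautious by a multiple of $\kappa$ and generous by a multiple of $\theta$. The generosity is paid for only when an order is actually placed, and Lemma 4.2 bounds the total. Each trial accuracy requires at most $MT+1$ linear programs with $O(MT)$ variables and constraints.

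**Theorem 4.3.** *For any adaptively collected log satisfying (2.2), with probability at least $1-\delta$ the output $\hat\pi$ of Algorithm 1 satisfies, simultaneously for all $\varepsilon\ge1/(MTN)$,*

$$
\Delta(\hat\pi)\le c_0\ell\left[\varepsilon MT+\sum_{t}\sum_{j<s_t^\star}\min\left\{1,\frac1{\varepsilon N_{t,j}},\sqrt{\frac T{N_{t,j}}}\right\}\right].
$$

When $\mathcal N^\star<\infty$, taking $\varepsilon=(\mathcal N^\star)^{-1/2}$ recovers the leading term of Theorem 5.4 of Han et al. up to logarithms. Choosing $\varepsilon$ according to the profile gives the following bound.

**Corollary 4.4.** *With $\delta=1/(2N)$, Algorithm 1 satisfies $\mathbb E\Delta(\hat\pi)\le c_0\log(2MTN)\log(2N)\,\Phi_N(\nu)$ on $\mathcal P(\nu)$, for every profile $\nu$.*

## 5. Sample Complexity Lower Bounds

The lower bounds allow the learner to know the behavior policy. Theorem 5.1 and Proposition 5.5 also allow randomized, history-dependent output policies. Proofs are in Appendix B.

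### 5.1 The Minimax Rate

**Theorem 5.1.** *Let $M,N\ge1$, $T\ge2$, $u\in(0,1]$ and $K\in\{1,\dots,MT\}$. There is a family of problems with $h_t=b_t=1$ and a common behavior policy such that:*

1. *Among the coordinates with $w^\star_t(j)>0$, all but at most $K$ have propensity one, and the exceptions have propensity $u$.*
2. *Every algorithm has, on some member of the family,*

$$
\mathbb E\Delta(\hat\pi)\ge\frac1{125}\min\left\{K,\sqrt{\frac{MTK}{Nu}},K\sqrt{\frac T{Nu}}\right\}.
$$

The construction follows each thinly covered ordering decision by about $L$ periods without demand. A unit that fails to sell then costs $L$, so the decision turns on a probability of order $1/L$. With $Nu$ observations, its marginal cost is uncertain by $\sqrt{L/(Nu)}$. The horizon has room for $L$ of order $\min\{T,MT/K\}$.

For $K=\nu(u)\ge1$, the family lies in $\mathcal P(\nu)$. Taking the supremum over $u$ and applying Corollary 4.4 proves our main result.

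**Theorem 5.2.** *For all $M,N\ge1$, $T\ge2$ and every coverage profile $\nu$,*

$$
\frac{\Phi_N(\nu)}{125}\le\mathcal R_N(\mathcal P(\nu))\le c_0\log(2MTN)\log(2N)\,\Phi_N(\nu).
$$

**Corollary 5.3.** *Let $\gamma\in(0,1]$ and $T\ge2$. Then*

$$
\mathcal R_N(\mathcal P_\gamma)=
\begin{cases}
\tilde\Theta\big(MT\,N^{-\gamma/(1+\gamma)}\big),&T\ge N^{\gamma/(1+\gamma)},\\[2pt]
\tilde\Theta\big(M\,T^{(1+\gamma)/(2\gamma)}N^{-1/2}\big),&T\le N^{\gamma/(1+\gamma)}\text{ and }\gamma\ge1/2 .
\end{cases}
$$

Without carry-over, a bounded moment of order $1/2$ already gives the rate $\tilde O(MT/\sqrt N)$. With carry-over, the same assumption gives $\tilde\Theta(M\min\{T^{3/2}N^{-1/2},\,TN^{-1/3}\})$, so the $T^{3/2}$ dependence of generic RL returns. Order one is the smallest moment that guarantees $\tilde O(MT/\sqrt N)$ for all horizons.

### 5.2 A Lower Bound for Upper-Biased SAA

Call an algorithm an *upper-biased SAA* if it outputs the DP solution for estimated CDFs $\hat F_1,\dots,\hat F_T$ that satisfy

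$$
\mathbb P(\hat F_t\ge F_t\text{ for all }t)\ge19/20
$$

under every demand sequence. The estimates may use the entire log, the costs, the behavior policy and randomization. DP-UCB with $\delta\le1/20$ is an example.

**Theorem 5.4.** *For each $\gamma\in(0,1)$ there are $c_\gamma,N_\gamma>0$ with the following property. For all $M\ge1$, $N\ge N_\gamma$ and $T\ge\sqrt N$, there is a problem in $\mathcal P_\gamma$ with $h_t=b_t=1$ on which every upper-biased SAA has*

$$
\mathbb E\Delta(\hat\pi)\ge c_\gamma MT\,N^{-\gamma/(1+2\gamma-\gamma^2)} .
$$

Since $1+2\gamma-\gamma^2>1+\gamma$, this exceeds the minimax gap by a power of $N$. In the example, leftover stock is usually sold during a long stretch of rare demand. The log shows this for the stretch as a whole. Most individual periods record no sale, however, so valid upper CDF bounds must assign them no demand.

### 5.3 Logs with Disposal

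Theorem 4.3 uses (2.2) only to observe lifetimes. The condition cannot be dropped.

**Proposition 5.5.** *Suppose the behavior policy may violate (2.2) by discarding stock, while the learned policy may not. For $\gamma\in(0,1]$ and $T\ge12N^{\gamma/2}$, the minimax gap over problems with $\mathcal C_\gamma\le2$ is at least $MTN^{-\gamma/2}/192$.*

## 6. Discussion

The bounds in Theorem 5.2 differ by two logarithmic factors, and the constants in Algorithm 1 are chosen for ease of proof. Theorem 5.4 does not identify the exact exponent of DP-UCB. Our hard instances have non-stationary demand, so the sharp coverage condition for stationary demand with pooled observations is not settled here.

## Appendix A. Proofs of Results in Section 4

### A.1 Proof of Lemma 4.1

Fix $(t,j)$. Whether $y_t^k>j$ is decided before $(d_t^k,\dots,d_T^k)$ is drawn. The selected demand vectors therefore form an initial segment of an i.i.d. sequence with the law of $(d_t,\dots,d_T)$.

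Consider the events $\{0\le X_r\le m\}$ for $t<r\le T+1$ and $0\le m<M$, and the events $\{X_r\ge0>X_{r+1}\}$ for $t\le r\le T$. Over all starting coordinates there are at most $2M^2T^2$ of them. Apply Bernstein's inequality to each event and each sample size $n\le N$. With probability at least $1-4M^2T^2Ne^{-\ell}\ge1-\delta$, every such probability $P$ and its estimate $\hat P$ satisfy

$$
|\hat P-P|\le\sqrt{\frac{2P\ell}{n}}+\frac{2\ell}{3n}\le\alpha P+\frac\ell{\alpha n}\qquad\text{for all }\alpha\in(0,1/2].
$$

Call this event $\mathcal E$. It implies (4.1).

A monotone $\lambda_r$ is a nonnegative combination of the indicators $\mathbf 1\{0\le\cdot\le m\}$ with total weight at most one. Hence $U_t^{\lambda,\tau}(j)=A-B$, where $A$ collects prices and holding costs and $B\le1$ is the expected reward from the sale. Both are nonnegative combinations of the probabilities above and of the constant $\lambda_t(j)$, with total weight at most $3(\tau-t+1)$. The estimation error is thus at most $\alpha(A+B)+3(\tau-t+1)\ell/(\alpha N_{t,j})$. Since $A+B\le U_t^{\lambda,\tau}(j)+2$, this proves (4.2). ∎

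### A.2 Proof of Lemma 4.2

Condition on a log in $\mathcal E$. All probabilities below refer to fresh demands. In an $a$-covered period, (4.1) with $\alpha=1/8$ has error less than $1/4$. The definition of the epochs then gives two facts.

1. An $a$-epoch that ends before $T$ has total demand at least $a$ with probability at least $1/4$.
2. If an epoch has first $a$-covered period $t_0$ and last period $t_1$, then $\mathbb P(d_{t_0}+\dots+d_{t_1-1}\ge a)\le3/4$.

**Truncation error.** Suppose $\tau_t(j)=\tau_t^{(a)}<T$ with $2a>j+1$. Split the $g$ epochs after the one containing $t$ into two halves. By the first fact and independence, each half contains an epoch with demand at least $a$, except with probability $(3/4)^{4\ell}\le e^{-\ell}$. Two such epochs sell the unit. Hence $\beta_{t,j}(\tau_t(j))\le4Te^{-\ell}\le\varepsilon_0$.

**Weighted sums.** The bands $G_a=\{j:a\le j+1<2a\}$ partition the positions, and $|G_a|\le a$. If $(t,j)\in S$ and $j\in G_a$, then $t$ is $a$-covered, so $t$ lies in the part $[t_0,t_1]$ of its epoch. For such an epoch let

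$$
Z=\sum_{t=t_0}^{t_1-1}\min\{d_t,a\}.
$$

Stop this sum when it first reaches $a$. By the second fact, it does so with probability at most $3/4$. The stopped sum is less than $2a$, and by independence the remainder has conditional mean at most $\mathbb EZ$. Thus $\mathbb EZ\le2a+\frac34\mathbb EZ$, so $\mathbb EZ\le8a$.

Period $t$ vacates at most $\min\{d_t,a\}$ positions of $G_a$. Any policy therefore orders at most $a+Z$ units into $G_a$ during $[t_0,t_1]$. Likewise, $\sum_{t=t_0}^{t_1}\sum_{j\in G_a}\mathbf 1\{d_t>j\}\le a+Z$. Both quantities have mean at most $9a$.

For these coordinates, $L_t(j)$ is at most the total length of this epoch and the next $g$. Summing over epochs gives at most $9a(g+1)T$ for band $G_a$. Finally, $\sum_aa\le2M$ and $g+1\le10\ell$. ∎

### A.3 Proof of Theorem 4.3

For $\varepsilon>1/16$ the claim follows from $\Delta\le MT$. Otherwise there is a grid point in $[\varepsilon,2\varepsilon]$, so it suffices to treat grid points. Fix one, and work on $\mathcal E$. Note that $\kappa_t(j)\le1/2$ implies $(t,j)\in S$.

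Let $(t,j)$ be eligible, with $\tau=\tau_t(j)$ and $\theta=\theta_t(j)$. For monotone $\lambda$, $t\le r\le\tau$ and $\kappa_r(i)\le1/2$, we have

$$
|\hat U_r^{\lambda,\tau}(i)-U_r^{\lambda,\tau}(i)|\le\tfrac12\big(U_r^{\lambda,\tau}(i)\big)^++2\theta+\kappa_r(i). \tag{A.1}
$$

To see this, apply (4.2) with $\alpha=\theta$ if the first term attains the minimum in $\kappa_r(i)$. Otherwise apply it with $\alpha=\sqrt{T\ell/N_{r,i}}\le1/10$. Also $\beta_{t,j}(\tau)\le\varepsilon_0\le\theta$ by Lemma 4.2.

Define $\mu_t(j)=(\lambda^\star_t(j)-4\kappa_t(j))^+$ at eligible coordinates and $\mu_t(j)=0$ elsewhere. Both tolerances are nondecreasing in $j$, so $\mu$ is monotone. Since $\mu\le\lambda^\star$ and $U^{\lambda^\star}=D^+$,

$$
\mu_t(j)>0\quad\Longrightarrow\quad D_t(j)\le-4\kappa_t(j)\ \text{ and }\ U^\mu_t(j)\le-4\kappa_t(j). \tag{A.2}
$$

**Step 1: the policy orders on the support of $\mu$.** Suppose $\mu_t(j)>0$. Take $\lambda=\lambda^\tau$ in periods $t+1,\dots,\tau$ and $\lambda=0$ in the others. By (3.4) and (A.2),

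$$
U_r^{\lambda,\tau}\ge0\ \text{ for }t<r\le\tau,\qquad U_t^{\lambda,\tau}(j)=D^\tau_t(j)\le-4\kappa_t(j).
$$

Then (A.1) gives (4.3), so $(t,j)$ passes. Because $\mu$ is monotone, all lower positions pass as well. Hence $\mu_t(j)=0$ for $j\ge s_t$.

**Step 2: every order nearly breaks even at prices $\mu$.** We claim that

$$
U^\mu_t(j)\le13\,\theta_t(j)-2\kappa_t(j)\qquad\text{for }j<s_t. \tag{A.3}
$$

If $\mu_t(j)>0$, this follows from (A.2). Otherwise let $\lambda$ satisfy (4.3).

Consider $(r,i)$ with $t<r\le\tau$ and $\mu_r(i)>0$. It has $\kappa_r(i)\le1/2$, so (4.3) and (A.1) give $U_r^{\lambda,\tau}(i)\ge-4\theta-2\kappa_r(i)$. By (A.2), the hypothesis of Lemma 3.2 holds with $\omega=4\theta$.

At $(t,j)$, (4.3) and (A.1) show that $U=U_t^{\lambda,\tau}(j)$ satisfies $U-U^+/2\le4\theta-2\kappa_t(j)$. Whichever sign $U$ has, $U\le8\theta-2\kappa_t(j)$. Lemma 3.2 now proves (A.3).

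**Step 3: the score is large and valid.** For $j<s_t$, (A.3) and (3.5) give $U_t^{\mu,\tau}(j)\le14\theta-2\kappa_t(j)$. By (A.1), $\hat U_t^{\mu,\tau}(j)\le23\theta-\kappa_t(j)$. So $\mu$ is feasible in (4.4), and $V_\varepsilon\ge\sum\mu_t(j)$.

Conversely, let $\lambda$ be feasible in (4.4), and let $j<s_t$. Then (A.1) gives $U_t^{\lambda,\tau}(j)\le50\theta$, and (3.5) gives $U_t^\lambda(j)\le51\theta$. The policy $\pi_\varepsilon$ has $w_t(j)=1$ for $j<s_t$ and $o_t(j)=0$ for $j\ge s_t$. By Theorem 3.1 and Lemma 4.2,

$$
J(\pi_\varepsilon)\ge V_\varepsilon-51\varepsilon\sum_So_t(j)L_t(j)\ge V_\varepsilon-10^4\ell\varepsilon MT .
$$

This holds at every grid point, so the saving of the returned policy is at least every score. Therefore

$$
\Delta(\hat\pi)\le\sum\big(\lambda^\star_t(j)-\mu_t(j)\big)+10^4\ell\varepsilon MT .
$$

**Step 4: putting the bounds together.** If $(t,j)$ is eligible or $\kappa_t(j)>1/2$, then $\lambda_t^\star(j)-\mu_t(j)=\min\{\lambda_t^\star(j),4\kappa_t(j)\}$. The remaining coordinates lie in $S$ and have $\theta_t(j)>1/2$. For them,

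$$
\lambda_t^\star(j)\le\mathbb P(d_t>j)\le2\varepsilon L_t(j)\,\mathbb P(d_t>j),
$$

so they contribute at most $360\ell\varepsilon MT$ by Lemma 4.2. We conclude that

$$
\Delta(\hat\pi)\le10360\,\ell\varepsilon MT+\sum_t\sum_{j<s^\star_t}\min\{1,4\kappa_t(j)\}.
$$

The definition of $\kappa$ gives the theorem. ∎

### A.4 Proof of Corollary 4.4

Write $\Phi=\Phi_N(\nu)$. We have $\Phi\le MT$, and $u=1$ in (1.1) gives $\Phi\ge MT/\sqrt N$. The failure event contributes at most $MT/(2N)\le\Phi$. Apply Theorem 4.3 with $\varepsilon=\Phi/(MT)$, and let

$$
f(n)=\min\{1,\ 1/(\varepsilon n),\ \sqrt{T/n}\}.
$$

For integers $n\ge0$ we have $f(n)\le2f(n+1)$. The map $x\mapsto f(1/x)$ is concave and nondecreasing. The binomial count satisfies $\mathbb E[1/(N_{t,j}+1)]\le1/(Nw_t^b(j))$. Jensen's inequality therefore gives $\mathbb Ef(N_{t,j})\le2f(Nw_t^b(j))$.

Round each propensity up to the set $\{2^{-i}:0\le i\le\lceil\log_2N\rceil\}$. This changes $f(Nw^b_t(j))$ by a factor of at most two, and at most $\nu(u)$ ordering coordinates are rounded to $u$. It remains to show that $\nu(u)f(Nu)\le\Phi$ for every $u$.

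One of the three terms in (1.1) is at most $\Phi$. If it is the first or third, the claim is immediate. If it is the second, then $\nu(u)/(\varepsilon Nu)=MT\nu(u)/(\Phi Nu)\le\Phi$. ∎

## Appendix B. Proofs of Lower Bound Results

All constructions consist of consecutive blocks. An *idle* period has demand $0$, and a *clearing* period has demand $M$. Each block begins with an *opening* period and ends with a clearing period. Every policy therefore enters each block empty, and its gap is the sum of nonnegative excess costs. Periods left over at the end of the horizon are idle and are logged at level $M$.

### B.1 Proof of Theorem 5.1

**Construction.** Put

$$
m=\min\{K,M\},\qquad B=\min\{\lfloor K/m\rfloor,\lfloor T/2\rfloor\},\qquad L=\lfloor T/B\rfloor-1 .
$$

Then $K/3\le Bm\le K$ and $L\ge T/(3B)\ge\frac13\min\{T,MT/K\}$. Let $\xi=\frac16\min\{1,\sqrt{L/(Nu)}\}$.

There are $B$ blocks, each with an opening period, $L-1$ idle periods and a clearing period. Each block has a sign $z\in\{-1,1\}$. Its opening demand is $0$ with probability $q_z=(1+z\xi)/(L+1)$ and $m$ otherwise.

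In each opening period, the behavior policy independently stocks $M$ with probability $u$ and $0$ otherwise. In all other periods it stocks $M$. The optimal opening level is at most $m$, which proves the first claim.

**Separation.** Suppose a policy stocks $y$ in an opening period, and let $v=\min\{y,m\}$. Its expected cost in that block is at least

$$
(1-q_z)(m-v)+q_zLv=(1-q_z)m+z\xi v .
$$

For $y\le m$, equality is achieved by ordering nothing in the idle periods and stocking $M$ in the clearing period. The excess cost is therefore at least $\xi v$ when $z=1$, and at least $\xi(m-v)$ when $z=-1$.

**Information.** Fix the signs of all other blocks. The value $v$ depends only on the log, independent randomization and the demands of earlier blocks during deployment. Of these, only the log depends on $z$. Using $\mathrm{kl}(q,q')\le(q-q')^2/(q'(1-q'))$, the relative entropy between the two laws of the log is

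$$
Nu\,\mathrm{kl}(q_1,q_{-1})\le\frac{10Nu\,\xi^2}{L+1}\le\frac12 .
$$

By Pinsker's inequality, their total variation distance is at most $1/2$. Hence $\mathbb E_{1}[v]+\mathbb E_{-1}[m-v]\ge m/2$.

Averaging over uniformly random signs, the expected gap is at least

$$
\frac{Bm\xi}4\ge\frac K{72\sqrt3}\min\left\{1,\sqrt{\frac T{Nu}},\sqrt{\frac{MT}{KNu}}\right\}.
$$

Since $72\sqrt3<125$, the theorem follows. ∎

### B.2 Proof of Corollary 5.3

Ordering coordinates have $w^\star_t(j)=1$. By Markov's inequality, $\mathcal P_\gamma\subseteq\mathcal P(\nu)$ for $\nu(u)=\min\{MT,\lfloor2MTu^\gamma\rfloor\}$. Conversely, the family of Theorem 5.1 with parameters $u_0$ and $K=\lfloor MTu_0^\gamma\rfloor\ge1$ has $\mathcal C_\gamma\le1+Ku_0^{-\gamma}/(MT)\le2$. Let $n_0=N^{\gamma/(1+\gamma)}$.

**Case $T\ge n_0$.** Take $u_0=n_0/N$, so that $u_0^\gamma=1/n_0$. Use the first term of (1.1) for $u\le u_0$ and the second for $u\ge u_0$. This gives $\Phi_N(\nu)\le2MT/n_0$. In Theorem 5.1 the minimum equals $K$, and $K\ge MT/(2n_0)$.

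**Case $T\le n_0$ and $\gamma\ge1/2$.** Take $u_0=T^{-1/\gamma}$, so that $K=M$ and $Nu_0\ge T$. Use the third term of (1.1) for $u\le u_0$ and the second for $u\ge u_0$. This gives $\Phi_N(\nu)\le2M\sqrt{T/(Nu_0)}$. In Theorem 5.1 the minimum equals $M\sqrt{T/(Nu_0)}=MT^{(1+\gamma)/(2\gamma)}N^{-1/2}$.

In both cases Corollary 4.4 supplies the upper bound. ∎

### B.3 Proof of Theorem 5.4

**Construction.** Put

$$
L=\big\lceil(2400N^\gamma)^{1/(1+2\gamma-\gamma^2)}\big\rceil,\quad R=\lceil6L^{1-\gamma}\rceil,\quad q=\frac4L,\quad p=\frac3R,\quad u=\frac1{40Nqp}.
$$

Then $p\le1/2$. For $N\ge N_\gamma$ we also have $q(R+2)\le1/4$, $u\le1$ and $2L\le\sqrt N$.

Each block has an opening period, $R$ *slow* periods, $L$ idle periods and a clearing period. Its length is at most $2L$, and we use $\lfloor T/(2L)\rfloor\ge T/(4L)$ blocks. The opening demand is $0$ with probability $q$ and $M$ otherwise. Each slow demand is $M$ with probability $p$ and $0$ otherwise.

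In opening periods the behavior policy stocks $M$ with probability $u$ and $0$ otherwise. It orders nothing in slow periods and stocks $M$ in all remaining periods.

**The optimal policy.** All demands lie in $\{0,M\}$, so $D_t(j)$ does not depend on $j$. By (2.1), it equals $L$ in the first idle period. In slow periods, $D_t=1-2p+(1-p)D_{t+1}^+\ge0$. In the opening period,

$$
D_t\le-1+q(2+R+e^{-3}L)\le-1/2 .
$$

Thus $\pi^\star$ stocks $M$ in the opening period and orders nothing in slow periods. A policy that stocks nothing in the opening period has excess cost at least $M/2$ in that block.

**Coverage.** In a slow period, $w^\star_t(j)\le q$ and $w^b_t(j)=uw_t^\star(j)$. The opening and slow periods of one block therefore contribute at most

$$
Mu^{-\gamma}(1+Rq^{1-\gamma})\le29Mu^{-\gamma}
$$

to $MT\,\mathcal C_\gamma$. Since $u\ge L^{2-\gamma}/(80N)$, the choice of $L$ gives $Lu^\gamma\ge30$. So this contribution is at most $ML$. All other coordinates have propensity one, and hence $\mathcal C_\gamma\le2$.

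**Most slow periods are assigned no demand.** Fix a slow period $r$, and consider the demand sequence in which that period is made idle. Couple the two logs by sharing all other randomness. They differ only if some trajectory has stock in period $r$ and meets demand $M$ there. This has probability at most $Nuqp=1/40$.

Under the modified sequence, an upper-biased SAA has $\hat F_r(0)=1$ with probability at least $19/20$. Under the original sequence, therefore, $\mathbb P(\hat F_r(0)<1)\le3/40$.

By Markov's inequality, the probability that more than $R/6$ slow periods of a given block have $\hat F_r(0)<1$ is at most $9/20$. So with probability at least $1/2$, at most $R/6$ of them do, and also $\hat F_t\ge F_t$ for all $t$. On this event,

$$
\prod_{r\text{ slow}}\hat F_r(0)\ge1-\frac{pR}6=\frac12 .
$$

**The learned policy does not order.** At position zero, the estimated recursion is

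$$
\hat D_t(0)=2\hat F_t(0)-1+\hat F_t(0)\hat D^+_{t+1}(0).
$$

On the event above, $\hat D_t(0)\ge L$ in the first idle period. Every slow period has $\hat F_r(0)\ge1/2$, so $\hat D_t(0)\ge L/2$ in the first slow period. In the opening period $\hat F_t(0)\ge q$, and thus $\hat D_t(0)\ge-1+qL/2=1$. The learned opening level is zero.

Each block therefore has expected excess cost at least $M/4$, and $\mathbb E\Delta(\hat\pi)\ge MT/(16L)$. ∎

### B.4 Proof of Proposition 5.5

Let $L=\lceil8N^{\gamma/2}\rceil$ and $q=2/L$. A block has an opening period, one *hidden* period, $L$ idle periods and a clearing period. There are $\lfloor T/(L+3)\rfloor\ge T/(24N^{\gamma/2})$ blocks.

The opening demand is $0$ with probability $q$ and $M$ otherwise. The hidden demand is deterministic and equals $0$ or $M$, chosen separately for each block. Both costs are zero in hidden periods and one elsewhere. The log has level $M$ outside hidden periods. In a hidden period it has level $M$ with probability $1/(2N)$, and otherwise all stock is discarded.

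By (2.1), the opening marginal cost is $-1+2q\le-1/2$ if the hidden demand is $M$. It is $-1+2q+qL\ge1$ if the hidden demand is $0$. The optimal policy never orders in a hidden period, so $w_t^\star(j)\le q$ there. Hence

$$
\mathcal C_\gamma\le1+q(2N)^\gamma/L\le2 .
$$

Changing one hidden demand changes the law of the log by at most $1/2$ in total variation. An opening level $y$ has excess cost at least $(M-y)/2$ in the first case and at least $y/2$ in the second. The averaging argument of Section B.1 gives an expected excess of at least $M/8$ per block. ∎

## References

Amortila P, Foster DJ, Jiang N, Sekhari A, Xie T (2024). Harnessing density ratios for online reinforcement learning. *ICLR*.

Axsäter S (1990). Simple solution procedures for a class of two-echelon inventory problems. *Operations Research* 38.

Carr P, Jarrow R, Myneni R (1992). Alternative characterizations of American put options. *Mathematical Finance* 2.

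Chen J, Jin S, Qin H (2026). The data debt of stockouts: Partial identification and minimax-regret inventory control. arXiv:2611.19323.

Gabbianelli G, Neu G, Papini M (2023). Importance-weighted offline learning done right. arXiv:2309.15771.

Han Y, Fan X, Zhang J, Zhou Z (2026). Towards optimal inventory control under censored demand: A biased sample-average approximation approach. arXiv:2609.39397.

Hssaine C, Sinclair SR (2024). The data-driven censored newsvendor problem. Preprint.

Levi R, Pál M, Roundy RO, Shmoys DB (2007). Approximation algorithms for stochastic inventory control models. *Mathematics of Operations Research* 32.

Mehrabi M, Wager S (2024). Off-policy evaluation in Markov decision processes under weak distributional overlap. arXiv:2402.08201.

Muharremoglu A, Tsitsiklis JN (2008). A single-unit decomposition approach to multiechelon inventory systems. *Operations Research* 56.

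Qin H, Simchi-Levi D, Zhu R (2026). Information limits of multistage inventory control: Learning, valuation, and censoring. arXiv:2609.37380.

Xie Y, Ma W, Xin L (2024). VC theory for inventory policies. arXiv:2404.11509.

Yin M, Wang YX (2021). Towards instance-optimal offline reinforcement learning with pessimism. *NeurIPS*.
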